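\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\sT}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cuA}{\mathscr A}
\newcommand{\cuB}{\mathscr B}
\newcommand{\cuG}{\mathscr G}
\newcommand{\cuV}{\mathscr V}
\newcommand{\cuW}{\mathscr W}
\newcommand{\sfa}{\mathsf a}
\newcommand{\sfA}{\mathsf A}
\newcommand{\de}{\mathrm d}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\MP}{\mathrm{MP}}
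\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Diag}{Diag}

\title{Counting local minima of the empirical risk:\\
A short proof of the general upper bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asgari, Montanari and Saeed gave a variational upper bound on the exponential
growth rate of the expected number of local minima of an empirical risk, for
Gaussian covariates, any fixed number of indices, and non-convex losses.
We give a short, self-contained proof. A pigeonhole argument first fixes the
empirical distributions attached to a minimum. The count is then at most the
product of a density, a determinant and a volume, which we bound separately.
No Kac--Rice formula on a manifold, tube formula or quantitative random matrix
estimate is needed.

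The theorem as printed needs four corrections, and we give a counterexample for
each. We prove the corrected theorem for all losses, index dimensions, sampling
ratios and constraint sets allowed in the original.
\end{abstract}

\tableofcontents

\section{Introduction}

When the sample size $n$ is proportional to the dimension $d$, the empirical
risk is not uniformly close to its expectation, and its local minima cannot be
read off from the population risk. They can instead be located by a first moment
argument: a region in which their expected number is exponentially small is
empty with high probability.

The main theorem of Asgari, Montanari and Saeed \cite[Theorem 1]{AMS} is such a
first moment bound for multi-index models. Its proof takes up Section 6 and
Appendices A and B of that paper, and has more than thirty lemmas. The purpose
of this paper is to replace it by an argument with five short lemmas, which rest
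only on textbook facts. No result of \cite{AMS} is used.

\subsection{Setting}

Fix $k\ge1$ and $k_0\ge0$, and put $p=k+k_0$. The matrix $X\in\R^{n\times d}$
has independent standard Gaussian rows $x_i$, the noise $w\in\R^n$ is
independent of $X$, and $\Theta_0\in\R^{d\times k_0}$ is deterministic. For
$\Theta\in\R^{d\times k}$ write $T=[\Theta,\Theta_0]\in\R^{d\times p}$ and
\[
 \hat R_n(\Theta)=\frac1n\sum_{i=1}^n\ell(T^\sT x_i,w_i)
 +\frac1d\sum_{j=1}^d\sum_{a=1}^k\rho(\sqrt d\,\Theta_{ja}).
\]
Neither the loss $\ell:\R^p\times\R\to\R$ nor the regularizer $\rho:\R\to\R$ is
assumed convex. For $\rho=0$, \cite{AMS} also allows an invertible covariance
$\Sigma$. That case reduces to ours on replacing $(X,T)$ by
$(X\Sigma^{-1/2},\Sigma^{1/2}T)$.

\subsection{Summary of approach and results: Density, determinant and volume}

The proof in \cite{AMS} lifts the gradient to a degenerate Gaussian process,
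applies the Kac--Rice formula on a manifold, compares the resulting integral with
an integral over a tube, and ends with Varadhan's lemma. Our proof is shorter for
the following reasons.
\begin{enumerate}
\item \emph{We localize first.} By pigeonhole, it suffices to count minima whose
empirical distributions approach a single limit. The integrand can then be
replaced by its supremum. We need no modulus of continuity for it, and no
truncation has to be removed inside a variational problem.
\item \emph{We do not integrate over a manifold.} Given $XT$, all but $kp$
coordinates of the gradient are Gaussian. The other $kp$ cost a factor
$e^{o(n)}$, by Fubini's theorem on small balls (Lemma~\ref{lem:slab}).
\item \emph{One test function handles the Hessian.} The logarithm, continued by
its tangent line, both bounds the determinant and excludes negative spectrum
(Lemma~\ref{lem:det}).
\item \emph{Weak convergence of the spectrum is enough.} We may therefore work far
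from the real axis, where the fixed point equation is a contraction
(Lemma~\ref{lem:rmt}).
\end{enumerate}

Read literally, \cite[Theorem 1]{AMS} is false. Theorem~\ref{thm:main} below is
that theorem with the four corrections listed in Remark~\ref{rmk:changes}, and
Appendix~\ref{app:examples} shows that none can be dropped.
Corollary~\ref{cor:printed} recovers the printed formula, up to closures, when the
relevant moments are uniformly integrable. It also does so for bounded loss
gradients with ridge regularization.

\subsection{Related work}

Maillard, Ben Arous and Biroli \cite{MBB20} applied the Kac--Rice method to
single-index risks, under a technical hypothesis on the Hessian. The idea of
conditioning on $XT$ to make the gradient Gaussian is theirs. Maillard, Bonnaire
and Biroli \cite{MBB26} develop this calculation at a physics level of rigor. The
non-Gaussian part of the gradient appears there as a Dirac mass, for whose control
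they refer to \cite{AMS}. Lemma~\ref{lem:slab} controls it directly.

From \cite{AMS} we take the rate function, the map $G$ below, and the idea of
using a lower bound on its Jacobian to compare a level set with its neighborhood.
Montanari and Saeed build on that work to prove rate trivialization for non-convex
losses \cite{MS26a}, and give variational formulas for the logarithmic potential
of the Hessian \cite{MS26b}. We know of no other proof of the general bound.

Our tools are classical. Counting zeros by a change of variables goes back to Kac;
see \cite{AW}, and \cite{AAL} for non-Gaussian fields. Lemma~\ref{lem:sard} is the
usual transversality argument \cite{GP}. Bounding a determinant by concentration
of a regularized logarithm follows \cite{GZ,BBM}. This, and the treatment of the
conditioning as a low rank perturbation, also appear in \cite{MBB20,AMS}.
Lemma~\ref{lem:rmt} is a block version of the leave-one-out method of
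\cite{MP,SB}, and Lemma~\ref{lem:vol} is the Chernoff bound behind Sanov's theorem
\cite{DZ}. That theorem fails for Gaussian samples in the Wasserstein distance
$W_2$ \cite{WWW}. Recording moments next to the empirical measure is a known
remedy; see for instance \cite{KR}.

\subsection*{Notations}

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$,
$\|\cdot\|_*$ for the Frobenius and nuclear norms. The projector onto the column
space of $M$ is $\Pi_M$, and $\Pi_M^\perp=I-\Pi_M$. For symmetric $M$, set
$\det_+M=\one_{M\succ0}\det M$. The unit ball of $\R^N$ has volume $\omega_N$, so
$\omega_{N-r}/\omega_N=O(N^{r/2})$ for fixed $r$. The open $\beta$-neighborhood of
a set $O$ is $O^\beta$. Weak convergence is denoted by $\Rightarrow$ and metrized
by the bounded Lipschitz distance $\dBL$. We set $\log\lambda=-\infty$ for
$\lambda\le0$. Constants $c,C>0$ do not depend on $n$.

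We use the following standard facts; see \cite{AGZ,BLM,DZ} for (F2)--(F5).
\begin{itemize}
\item[(F1)] (Sard.) The critical values of a $C^1$ map from an $N$-dimensional
$C^1$ manifold to $\R^N$ form a null set.
\item[(F2)] If $f$ is $b$-Lipschitz for $\|\cdot\|_F$, then
$\E e^{f(X)}\le e^{\E f(X)+b^2/2}$. Also $\E\|X\|\le\sqrt n+\sqrt d$.
\item[(F3)] (Weyl, Hoffman--Wielandt.) The ordered eigenvalues of symmetric
matrices $M,M'$ differ by at most $\|M-M'\|$ in $\ell_\infty$, and by at most
$\|M-M'\|_F$ in $\ell_2$.
\item[(F4)] (Donsker--Varadhan.)
$\KL(\kappa\|\kappa')=\sup_f\{\E_\kappa f-\log\E_{\kappa'}e^f\}$, over bounded
continuous $f$.
\item[(F5)] (Efron--Stein.) If $f,f_i$ are functions of $x_1,\dots,x_n$ and $f_i$
does not depend on $x_i$, then $\mathrm{Var}(f)\le\sum_i\E|f-f_i|^2$.
\end{itemize}

\section{Main results: General empirical risk minimization}

\subsection{Definitions}

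\paragraph*{Configurations and moments.}
The symbols $\nabla\ell$ and $\nabla^2\ell$ refer to the first $k$ variables. A
\emph{configuration} is a pair $(\Theta,V)\in\R^{d\times k}\times\R^{n\times p}$,
in which $V$ is a candidate value of $XT$. Let
$\bar t_j=(t_j,t_{0,j})\in\R^k\times\R^{k_0}$ be the rows of $\sqrt d\,T$, and
$v_i$ the rows of $V$. Define
\[
 \hat\mu=\frac1d\sum_{j=1}^d\delta_{\bar t_j},\qquad
 \hat\nu=\frac1n\sum_{i=1}^n\delta_{(v_i,w_i)},\qquad
 G(\Theta,V)=\frac1nL^\sT V+P^\sT T\in\R^{k\times p},
\]
where $L\in\R^{n\times k}$ has rows $\nabla\ell(v_i,w_i)$, and
$P=\rho'(\sqrt d\,\Theta)/\sqrt d$ entrywise. Let $JG$ be the Jacobian of $G$ in
$(\Theta,V)$. For laws $\mu$ of $\bar t=(t,t_0)$ and $\nu$ of $(v,w)$, let
$m(\mu,\nu)$ be the list of six matrices
\begin{align*}
 R&=\E_\mu[\bar t\,\bar t^\sT], & R_\rho&=\E_\mu[\rho'(t)\,\bar t^\sT], &
 R_{\rho\rho}&=\E_\mu[\rho'(t)\rho'(t)^\sT],\\
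 Q&=\E_\nu[vv^\sT], & Q_\ell&=\E_\nu[\nabla\ell\;v^\sT], &
 Q_{\ell\ell}&=\E_\nu[\nabla\ell\,\nabla\ell^\sT].
\end{align*}
The diagonal blocks of $R$ are $R_{11}$ (for $t$) and $R_{00}$ (for $t_0$). Hats
denote the moments of $(\hat\mu,\hat\nu)$, so that $G=\hat Q_\ell+\hat R_\rho$.

\paragraph*{The set of local minimizers.}
Write $F=\nabla\hat R_n(\Theta)$ and $H=\nabla^2\hat R_n(\Theta)$. At the
configuration $(\Theta,XT)$,
\begin{equation}\label{eq:F}
 F=\tfrac1nX^\sT L+P,\qquad F^\sT T=G .
\end{equation}
Let $\cuA,\cuB$ be Borel sets of probability measures on $\R^p$ and $\R^{p+1}$.
As in \cite{AMS}, $Z_n(\cuA,\cuB)$ is the number\footnote{Such counts are
cardinalities of sections of Borel sets, hence universally measurable.} of $\Theta$
with $F=0$ and $H\succeq0$ whose configuration $(\Theta,XT)$ satisfies
$\hat\mu\in\cuA$, $\hat\nu\in\cuB$ and
\begin{equation}\label{eq:good}
 \sfa_R^2I\prec\hat R\prec\sfA_R^2I,\qquad \hat Q_{\ell\ell}\succ\sfa_L^2I,\qquad
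 \sigma_{\min}(JG)>\sfa_{G,n}.
\end{equation}

\paragraph*{Random matrix theory.}
Put $W=\nabla^2\ell(v,w)$ and $D=\Diag(\rho''(t))$, both of size $k\times k$. Let
$K>0$ be a bound on $\|W\|$, which exists by Assumption~\ref{ass:loss} below. A
configuration gives matrices $W_1,\dots,W_n$ and $D_1,\dots,D_d$. Holding these
fixed, define
\[
 \cH(X)=\frac1n\sum_{i=1}^nx_ix_i^\sT\otimes W_i+\Diag(D_1,\dots,D_d).
\]
Then $H=\cH(X)$ whenever $XT=V$. Consider the equation, for
$S\in\mathbb C^{k\times k}$,
\begin{equation}\label{eq:fp}
 \alpha S=\E_\mu\big[(D+\Gamma_\nu(S)-z)^{-1}\big],\qquad
 \Gamma_\nu(S)=\E_\nu\big[(I+WS)^{-1}W\big].
\end{equation}

\begin{lemma}[Spectrum of the Hessian]\label{lem:rmt}
For $\Im z\ge y_0(K,\alpha)$, equation \eqref{eq:fp} has a unique solution with
$\|S\|\le1/(2K)$. There is a unique probability measure
$\mu_\star=\mu_\star(\mu,\nu)$ on $\R$ with
$\int(\lambda-z)^{-1}\mu_\star(\de\lambda)=\frac\alpha k\Tr S$ for these $z$. If
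$n/d\to\alpha$ and deterministic points $\bar t_j,(v_i,w_i)$ satisfy
$\hat\mu\Rightarrow\mu$ and $\hat\nu\Rightarrow\nu$, then the expected empirical
spectral distribution of $\cH(X)$ converges weakly to $\mu_\star$.

Moreover $\mu_\star((s+C,\infty))\le\mu_\rho([s,\infty))$ for all $s$, where
$\mu_\rho$ is the law of a uniformly chosen diagonal entry of $D$.
\end{lemma}

The proof is in Appendix~\ref{app:rmt}. Let $\mu_\MP$ be the measure obtained
with $D=0$. We also check there that $\mu_\star$ is the free convolution
$\mu_\MP\boxplus\mu_\rho$ used in \cite{AMS} whenever $k=1$ or $\rho''$ is
constant.

\subsection{General assumptions}

\begin{assumption}[Regime]\label{ass:regime}
$n/d\to\alpha\in(0,\infty)$, with $k,k_0$ fixed.
\end{assumption}
\begin{assumption}[Loss]\label{ass:loss}
$\nabla\ell$ and its first partial derivatives in $v\in\R^p$ are Lipschitz on
$\R^{p+1}$.
\end{assumption}
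\begin{assumption}[Regularizer]\label{ass:reg}
$\rho\in C^3$, and $\log(1+|\rho'''(s)|)=o(s^2)$ as $|s|\to\infty$. By
integration, $\rho''$ and $\rho'$ obey the same growth bound.
\end{assumption}
\begin{assumption}[Noise and signal]\label{ass:data}
The empirical law $\hat\nu_w$ of the $w_i$ tends to $\P_w$ in $W_2$, in
probability, and $\sfA_w$ is a constant with $\P(\|w\|\le\sfA_w\sqrt n)\to1$. The
empirical law of the $t_{0,j}$ tends to $\mu_0$ in $W_2$.
\end{assumption}
\begin{assumption}[Parameters]\label{ass:par}
The constants $\sfa_R,\sfA_R,\sfa_L>0$ and $\sfA_Z>1+\alpha^{-1/2}$ are fixed,
and $\sfa_{G,n}=e^{-o(n)}$.
\end{assumption}

Let $\cK=\{X:\|X\|\le\sfA_Z\sqrt n\}$. This is a closed convex set, and
$\P(X\in\cK)\to1$ by (F2). The high probability event of \cite{AMS} is
\[
 \Omega_\delta=\{X\in\cK,\ \|w\|\le\sfA_w\sqrt n,\ \dBL(\hat\nu_w,\P_w)<\delta\}.
\]

\subsection{Variational upper bound on the number of local minima}

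The rate function of \cite{AMS} is
\begin{align*}
 \Phi_\gen(\mu,\nu)={}&-\frac k{2\alpha}\log\alpha
 -\frac k\alpha\int\log\lambda\,\mu_\star(\de\lambda)
 +\frac1{2\alpha}\log\det Q_{\ell\ell}
 +\frac12\Tr(Q_{\ell\ell}^{-1}R_{\rho\rho})-\frac1{2\alpha}\Tr R_{11}\\
 &-\frac12\Tr(Q_\ell^\sT Q_{\ell\ell}^{-1}Q_\ell R^{-1})
 +\KL(\nu_{\cdot|w}\|\mathcal N(0,R))
 +\frac1\alpha\KL(\mu_{\cdot|t_0}\|\mathcal N(0,I_k)).
\end{align*}
It is minimized there over $\cuV(\cuA,\cuB)\cap\cuG$. Here $\cuG$ is the set of
pairs $(\mu,\nu)$, with finite second moments and finite $m(\mu,\nu)$, such that
\begin{equation}\label{eq:G}
 \sfa_R^2I\prec R\prec\sfA_R^2I,\qquad Q_{\ell\ell}\succ\sfa_L^2I,\qquad
 Q\prec\sfA_R^2\sfA_Z^2I,
\end{equation}
and $\cuV(\cuA,\cuB)$ is the set of pairs in $\cuA\times\cuB$ such that
\begin{equation}\label{eq:V}
\begin{gathered}
 \mu_{(t_0)}=\mu_0,\qquad R_{00}=\E_{\mu_0}[t_0t_0^\sT],\qquad\nu_{(w)}=\P_w,\\
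 Q_\ell+R_\rho=0,\qquad\mu_\star((-\infty,0))=0 .
\end{gathered}
\end{equation}
Subscripts in parentheses denote marginals. For a pair of measures the second
condition follows from the first.

Moments are not continuous under weak convergence, so we record them separately.
A \emph{state} is a triple $\xi=(\mu,\nu,m)$, where $\mu,\nu$ have finite second
moments and $m=(R,R_\rho,R_{\rho\rho},Q,Q_\ell,Q_{\ell\ell})$ is a list of
matrices. We metrize states by $\dBL$ in $\mu,\nu$ and the Euclidean distance in
$m$. The state of a pair $(\mu,\nu)$ is $(\mu,\nu,m(\mu,\nu))$, and the state of a
configuration is that of $(\hat\mu,\hat\nu)$. The closed version of the feasible
set is
\[
 \cuW(\cuA,\cuB)=\big\{\xi:\ \xi\text{ satisfies \eqref{eq:V} and is a limit of
 states of pairs in }(\cuA\times\cuB)\cap\cuG\big\}.
\]
Let $h(\mu),h(\nu)\in[-\infty,\infty)$ be the conditional differential entropies
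of $t$ given $t_0$ and of $v$ given $w$. For a state with $R,Q_{\ell\ell}\succ0$,
define
\begin{align}
 \Phi(\xi)&=\Psi(m)-\frac k\alpha\int\log\lambda\,\mu_\star(\de\lambda)
 -h(\nu)-\frac1\alpha h(\mu),\label{eq:Phi}\\
 \Psi(m)&=\frac12\log\det(2\pi R)+\frac12\Tr(R^{-1}Q)
 +\frac1{2\alpha}\log\det\frac{2\pi Q_{\ell\ell}}\alpha
 +\frac12\Tr\big[Q_{\ell\ell}^{-1}(R_{\rho\rho}-R_\rho R^{-1}R_\rho^\sT)\big].
 \nonumber
\end{align}
The integral lies in $[-\infty,\infty)$, by Assumption~\ref{ass:reg} and the last
claim of Lemma~\ref{lem:rmt}. The function $\Phi$ is $\Phi_\gen$ rearranged.
Indeed,
\begin{align*}
 \KL(\nu_{\cdot|w}\|\mathcal N(0,R))
 &=-h(\nu)+\tfrac12\log\det(2\pi R)+\tfrac12\Tr(R^{-1}Q),\\
 \KL(\mu_{\cdot|t_0}\|\mathcal N(0,I_k))
 &=-h(\mu)+\tfrac k2\log(2\pi)+\tfrac12\Tr R_{11},
\end{align*}
and therefore
\begin{equation}\label{eq:same}
 \Phi(\mu,\nu,m(\mu,\nu))=\Phi_\gen(\mu,\nu)\qquad
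 \text{whenever }Q_\ell+R_\rho=0 .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:regime} to \ref{ass:par}, for all Borel sets
$\cuA,\cuB$,
\begin{equation}\label{eq:main}
 \lim_{\delta\to0}\limsup_{n\to\infty}\frac1n\log
 \E\big[Z_n(\cuA,\cuB)\one_{\Omega_\delta}\big]
 \le-\inf_{\xi\in\cuW(\cuA,\cuB)}\Phi(\xi).
\end{equation}
\end{theorem}

Let $\overline\cuA,\overline\cuB$ be the weak closures, and define $\overline\cuG$
by \eqref{eq:G} with non-strict inequalities.

\begin{corollary}\label{cor:printed}
Assume also that $\|\nabla\ell\|^2$ is uniformly integrable over $\nu\in\cuB$.
(This holds for every $\cuB$ if $\nabla\ell$ is bounded.) Then the left side of
\eqref{eq:main} is at most
\[
 -\inf\big\{\Phi_\gen(\mu,\nu):
 (\mu,\nu)\in\cuV(\cuA',\overline\cuB)\cap\overline\cuG\big\}
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $\|\bar t\|^2+\|\rho'(t)\|^2$ is uniformly integrable over
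$\mu\in\cuA$, and $\cuA'=\overline\cuA$.
\item[(b)] $\rho(s)=\lambda s^2/2$, the set $\cuA$ is arbitrary, and $\cuA'$ is
any weakly open set containing $\overline\cuA$.
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison with the printed statement]\label{rmk:changes}
The count $Z_n$ and the event $\Omega_\delta$ are those of \cite{AMS}, where the
right side of \eqref{eq:main} reads $-\inf_{\cuV(\cuA,\cuB)\cap\cuG}\Phi_\gen$.
We make four corrections, which correspond to Examples
\ref{ex:closure}--\ref{ex:growth}.
\begin{enumerate}
\item The constraint sets are replaced by their closures, as usual in a large
deviation upper bound.
\item The closure is taken jointly with the moments. The last step of
\cite[Appendix B.5]{AMS} treats the moments as weakly continuous. Where they are
continuous, \eqref{eq:same} shows that this correction changes nothing.
\item The limiting spectrum $\mu_\star$ of the Hessian is given by \eqref{eq:fp}.
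This can differ from $\mu_\MP\boxplus\mu_\rho$ only if $k\ge2$ and $\rho''$ is not
constant.
\item Assumption~\ref{ass:reg} includes a growth condition, which allows for
instance exponential growth of $\rho'''$. In \cite[Appendix A.5]{AMS} the entries
of $\sqrt d\,\Theta$ are treated as bounded, in which case no such condition is
needed.
\end{enumerate}
In the other direction, we do not need the assumptions of \cite{AMS} on third
derivatives of the loss and on openness of the constraint sets.
\end{remark}

\section{General empirical risk minimization: Proof of Theorem~\ref{thm:main}}

\subsection{Reduction to a single state}

\begin{proposition}[Local bound]\label{prop:local}
Fix a state $\xi=(\mu,\nu,m)$ with $R,Q_{\ell\ell}\succ0$, a sequence
$\eta_n\to0$, and a deterministic $w\in\R^n$ for each $n$. Let $O_n$ be the open
set of configurations with $\sigma_{\min}(JG)>\sfa_{G,n}$ whose state is at
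distance less than $\eta_n$ from $\xi$. Let $N_n$ be the number of $\Theta$ with
$F=0$, $H\succeq0$ and $(\Theta,XT)\in O_n$. Then
\[
 \limsup_{n\to\infty}\frac1n\log\E[N_n\one_{X\in\cK}]\le-\Phi(\xi).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma$ be a real number smaller than the left side of \eqref{eq:main}. It
suffices to find $\xi\in\cuW(\cuA,\cuB)$ with $\gamma\le-\Phi(\xi)$. Since $w$ and
$X$ are independent, along a subsequence there are deterministic vectors $w$ with
\[
 \|w\|\le\sfA_w\sqrt n,\qquad\hat\nu_w\Rightarrow\P_w,\qquad
 \E_X[Z_n\one_{X\in\cK}]\ge e^{n\gamma}.
\]
Let $\mathscr C_n$ be the set of states of the points counted by $Z_n$, as $X$
ranges over $\cK$. At such a point $\hat Q\preceq\sfA_Z^2\hat R$, so
$(\hat\mu,\hat\nu)\in(\cuA\times\cuB)\cap\cuG$. Further $\|L\|_F\le C\sqrt n$,
since $\nabla\ell$ is Lipschitz, and $P=-X^\sT L/n$ is bounded. Thus the six
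moments and $\|w\|^2/n$ are bounded. By Prokhorov's theorem, all $\mathscr C_n$
lie in one compact set of states.

Hence $\mathscr C_n$ is covered by at most $n$ open balls with centers in
$\mathscr C_n$ and a common radius that tends to zero. One of these balls, with
center $\xi_n$, contributes at least $e^{n\gamma}/n$ to the expectation. Along a
further subsequence $\xi_n\to\xi$, and Proposition~\ref{prop:local} gives
$\gamma\le-\Phi(\xi)$.

In particular $\int\log\lambda\,\mu_\star(\de\lambda)>-\infty$, so
$\mu_\star((-\infty,0))=0$. The other conditions in \eqref{eq:V} follow by passing
to the limit from $\xi_n$, using $\hat\nu_w\Rightarrow\P_w$,
Assumption~\ref{ass:data}, and $G=F^\sT T=0$.
\end{proof}

We now prove the proposition. We take $n$ large, so that on $O_n$ the six moments,
$\hat R^{-1}$ and $\hat Q_{\ell\ell}^{-1}$ are bounded. In particular $T$ and $L$
have full column rank. Put $r=kp$.

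\subsection{Two consequences of the Jacobian condition}

\begin{lemma}[Non-degeneracy]\label{lem:sard}
Almost surely, $\det H\ne0$ at every $\Theta$ with $F=0$ and $(\Theta,XT)\in O_n$.
\end{lemma}

\begin{proof}
View $F$ as a $C^1$ function of $(X,\Theta)$ on the open set where
$(\Theta,XT)\in O_n$. We claim that its differential $\de F$ is onto at each zero.
There, \eqref{eq:F} gives $(\de F)^\sT T=\de[G(\Theta,XT)]$. This map is onto
$\R^{k\times p}$, because $JG$ and the differential of
$(X,\Theta)\mapsto(\Theta,XT)$ are both onto. It remains to reach every
$E\in\R^{d\times k}$ with $E^\sT T=0$. The variation
$\dot X=L\hat Q_{\ell\ell}^{-1}E^\sT$, $\dot\Theta=0$ leaves $XT$ fixed and gives
$\dot F=\dot X^\sT L/n=E$. This proves the claim.

The zero set is thus a $C^1$ manifold of dimension $nd$. If $H\dot\Theta=0$ with
$\dot\Theta\neq0$ at one of its points, then $(0,\dot\Theta)$ is tangent to it, so
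$X$ is a critical value of the projection $(X,\Theta)\mapsto X$. Apply (F1).
\end{proof}

\begin{lemma}[Volume of a slab]\label{lem:slab}
Let $g:\R^N\to\R^r$ be $C^1$, with $N>r$, let $O\subseteq\R^N$ be open, and let
$a,\beta>0$. Suppose that $\sigma_{\min}(Jg(x))\ge a$ and
$\|Jg(y)-Jg(x)\|\le a/2$ whenever $x\in O$ and $\|y-x\|\le2\beta$. Then, for all
$\eps>0$,
\[
 \vol\{x\in O:\|g(x)\|\le\eps\}\le\frac{\omega_r\omega_{N-r}}{\omega_N}
 \Big(\frac{4\eps}{a\beta}\Big)^r\vol(O^\beta).
\]
\end{lemma}

\begin{proof}
Let $E$ be the set on the left, and $B_z$ the open ball with center $z$ and radius
$\beta$. Suppose $B_z$ contains a point $x\in O$, and let $U$ be the
$r$-dimensional row space of $Jg(x)$. If $y,y'\in B_z$ and $y-y'\in U$,
integration along the segment gives $\|g(y)-g(y')\|\ge\frac a2\|y-y'\|$. Each
slice of $E\cap B_z$ parallel to $U$ therefore has diameter at most $4\eps/a$, and
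\[
 \vol(E\cap B_z)\le\omega_r(4\eps/a)^r\,\omega_{N-r}\beta^{N-r}.
\]
Now use $\omega_N\beta^N\vol(E)=\int_{O^\beta}\vol(E\cap B_z)\,\de z$.
\end{proof}

\subsection{The determinant term}

For fixed $(\Theta,V)\in O_n$, write $\E_V$ and $\P_V$ for expectation and
probability given $XT=V$. Under $\P_V$ the matrix $L$ is deterministic, and
$X\Pi_T^\perp$ keeps its unconditional law.

\begin{lemma}[Bounding the determinant]\label{lem:det}
Fix a real number $b>\int\log\lambda\,\mu_\star(\de\lambda)$, and let
$E_\eps=\{\|\Pi_T^\perp F\|_F\le\eps\}$. For all large $n$, all
$(\Theta,V)\in O_n$ and all $\eps>0$,
\[
 \E_V\big[\one_{X\in\cK}\,\one_{E_\eps}\,{\det}_+H\big]\le e^{dkb}\,\P_V(E_\eps).
\]
\end{lemma}

\begin{proof}
For $\tau\in(0,1)$, let $\phi_\tau(\lambda)=\log\lambda$ if $\lambda\ge\tau$, and
$\phi_\tau(\lambda)=\log\tau+(\lambda-\tau)/\tau$ otherwise. This function is
increasing and Lipschitz. As $\tau\downarrow0$ it decreases to $\log\lambda$ at
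every real $\lambda$. By monotone convergence we can fix $\phi=\phi_\tau$ with
$\int\phi\,\de\mu_\star<b$. Let $\tilde X$ be the point of $\cK$ nearest to $X$ in
$\|\cdot\|_F$, and put
\[
 f(X)=\Tr\phi(\cH(\tilde X)).
\]
The map $X\mapsto\tilde X$ is $1$-Lipschitz, and $\cH$ is $Cn^{-1/2}$-Lipschitz on
$\cK$. By (F3), $\Tr\phi$ is $C\sqrt n$-Lipschitz. So $f$ is $C$-Lipschitz.

\smallskip\noindent\textbf{Step 1: Removing the conditioning.}
Let $Y=\Pi_L^\perp X\Pi_T^\perp$. Then $X-Y=X\Pi_T+\Pi_LX\Pi_T^\perp$ has Frobenius
norm at most $C\|X\|$. Hence ${\det}_+H\le e^{f(X)}\le e^{f(Y)+C\sqrt n}$ when
$X\in\cK$ and $XT=V$. Under $\P_V$, the event $E_\eps$ depends only on
$\Pi_LX\Pi_T^\perp$, by \eqref{eq:F}, and so is independent of $Y$. The expectation
in the lemma is therefore at most $\P_V(E_\eps)$ times
\[
 e^{C\sqrt n}\,\E e^{f(Y)}\le e^{\E f(Y)+C\sqrt n}\le e^{\E f(X)+C\sqrt n}.
\]
Here the expectations are unconditional, with $L$ and $T$ fixed, and both
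inequalities follow from (F2) after enlarging $C$.

\smallskip\noindent\textbf{Step 2: The mean.}
It remains to show that $\limsup\E f(X)/(dk)\le\int\phi\,\de\mu_\star$ along any
sequence of configurations in $O_n$. Let $\sigma_n$ be the expected spectral
distribution of $\cH(\tilde X)$. Lemma~\ref{lem:rmt} and $\P(X\in\cK)\to1$ give
$\sigma_n\Rightarrow\mu_\star$. So
$\limsup\int(\phi\wedge M)\,\de\sigma_n\le\int\phi\,\de\mu_\star$ for every $M$. By
(F3), the ordered eigenvalues of $\cH(\tilde X)$ are within a constant $C_0$ of the
ordered numbers $\rho''(\sqrt d\,\Theta_{ja})$. Consequently
\[
 \int(\phi-M)_+\,\de\sigma_n\le(1+\Tr\hat R)\,
 \sup_{s\in\R}\frac{(\phi(C_0+\rho''(s))-M)_+}{1+s^2}.
\]
By Assumption~\ref{ass:reg}, this tends to zero as $M\to\infty$, uniformly in $n$.
\end{proof}

\subsection{The volume term}

\begin{lemma}[Volume and entropy]\label{lem:vol}
Let $\kappa$ be a law of $(y,u)\in\R^a\times\R^{a'}$ with finite second moment, and
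let $h(\kappa)$ be the conditional differential entropy of $y$ given $u$. For each
$n$, fix $u_1,\dots,u_n$ and a Borel set $E_n\subseteq(\R^a)^n$. Suppose that,
uniformly over $(y_i)\in E_n$, we have $\frac1n\sum_i\|y_i\|^2\le C$ and
$\dBL(\frac1n\sum_i\delta_{(y_i,u_i)},\kappa)\to0$. Then
$\limsup\frac1n\log\vol(E_n)\le h(\kappa)$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the probability measure $e^{-2\|y\|_1}\de y$. For bounded
continuous $f$, put
\[
 \psi(y,u)=f(y,u)-2\|y\|_1-\log\int e^{f(y',u)}\gamma(\de y').
\]
Then $\exp\sum_i\psi(y_i,u_i)$ is a probability density on $(\R^a)^n$. The function
$\psi$ is continuous and $|\psi|\le C(1+\|y\|)$, so
$\frac1n\sum_i\psi(y_i,u_i)\to\E_\kappa\psi$ uniformly on $E_n$. This and Jensen's
inequality give
\[
 \limsup\frac1n\log\vol(E_n)\le-\E_\kappa\psi\le2\E_\kappa\|y\|_1
 -\big(\E_\kappa f-\log\E_{\gamma\otimes\kappa_{(u)}}e^f\big).
\]
By (F4), the infimum over $f$ is
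$2\E_\kappa\|y\|_1-\KL(\kappa\|\gamma\otimes\kappa_{(u)})=h(\kappa)$.
\end{proof}

\subsection{Counting the minima: Proof of Proposition~\ref{prop:local}}

\noindent\textbf{Step 1: Change of variables.}
By Lemma~\ref{lem:sard}, almost surely $H\succ0$ at each point counted by $N_n$.
Thus $F$ maps a small neighborhood of each such point diffeomorphically onto a
neighborhood of $0$. Changing variables near any finite number of these points
gives
\[
 N_n\le\liminf_{\eps\to0}\frac1{\omega_{dk}\eps^{dk}}
 \int\one_{(\Theta,XT)\in O_n}\,\one_{\|F\|_F\le\eps}\,{\det}_+H\;\de\Theta .
\]
By \eqref{eq:F}, $\|F\|_F\le\eps$ implies both $\|G\|_F\le C\eps$ and $E_\eps$. We
apply Fatou's lemma along a sequence $\eps\to0$, condition on $XT$ for each
$\Theta$, and use Lemma~\ref{lem:det}. With $\varphi_\Theta$ the density of $XT$,
\begin{equation}\label{eq:count}
 \E[N_n\one_{X\in\cK}]\le\limsup_{\eps\to0}\frac{e^{dkb}}{\omega_{dk}\eps^{dk}}
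 \int_{O_n\cap\{\|G\|_F\le C\eps\}}\varphi_\Theta(V)\,\P_V(E_\eps)\,
 \de\Theta\,\de V .
\end{equation}

\noindent\textbf{Step 2: The density.}
The rows of $XT$ are independent with law $\mathcal N(0,\hat R)$, so
\[
 \varphi_\Theta(V)=\det(2\pi\hat R)^{-n/2}
 \exp\big\{-\tfrac n2\Tr(\hat R^{-1}\hat Q)\big\}.
\]
Under $\P_V$, the matrix $\Pi_T^\perp F$ is Gaussian with mean $\Pi_T^\perp P$. In
an orthonormal basis of the range of $\Pi_T^\perp$, it has $d-p$ independent rows
with covariance $\hat Q_{\ell\ell}/n$. Since
$P^\sT\Pi_T^\perp P=\hat R_{\rho\rho}-\hat R_\rho\hat R^{-1}\hat R_\rho^\sT$, its
density at $0\in\R^{dk-r}$ is
\[
 \det(2\pi\hat Q_{\ell\ell}/n)^{-(d-p)/2}\exp\Big\{-\frac n2\Tr\big[
 \hat Q_{\ell\ell}^{-1}(\hat R_{\rho\rho}-\hat R_\rho\hat R^{-1}\hat R_\rho^\sT)
 \big]\Big\}.
\]
On the ball of radius $\eps\le1/n$ the density is at most $C$ times this value,
because $P$ and $\hat Q_{\ell\ell}^{-1}$ are bounded. Therefore, uniformly on $O_n$
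and in $\eps\le1/n$,
\begin{equation}\label{eq:density}
 \varphi_\Theta(V)\,\P_V(E_\eps)\le
 \omega_{dk-r}\,\eps^{dk-r}\,d^{dk/2}\,e^{-n\Psi(m)+o(n)}.
\end{equation}

\noindent\textbf{Step 3: The volume.}
The $2$-neighborhood of $O_n$ lies in a convex set
$\{\|\Theta\|_F\le C,\ \|V\|_F\le C\sqrt n\}$. There all arguments of $\rho$ are
$O(\sqrt n)$, so $\rho',\rho'',\rho'''$ are bounded by $e^{o(n)}$. Together with
Assumption~\ref{ass:loss}, this shows that $JG$ is $e^{o(n)}$-Lipschitz on that
set. Lemma~\ref{lem:slab} thus applies to $G$, with $a=\sfa_{G,n}$ and some
$\beta_n=e^{-o(n)}$, $\beta_n\le1/n$. It gives
\begin{equation}\label{eq:slab}
 \vol(O_n\cap\{\|G\|_F\le C\eps\})\le\eps^r\,e^{o(n)}\vol(O_n^{\beta_n}).
\end{equation}
Insert \eqref{eq:density} and \eqref{eq:slab} in \eqref{eq:count}. The powers of
$\eps$ cancel, and we obtain
\[
 \E[N_n\one_{X\in\cK}]\le e^{-n\Psi(m)+dkb+o(n)}\;d^{dk/2}\vol(O_n^{\beta_n}).
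\]
The factor $d^{dk/2}\vol(O_n^{\beta_n})$ is the volume of $O_n^{\beta_n}$ in the
coordinates $(\sqrt d\,\Theta,V)$. It is at most the product of the volumes of the
two coordinate projections. Moving a configuration by $\beta_n$ moves $\hat\mu$ and
$\hat\nu$ by at most $\beta_n$ in $W_2$. So Lemma~\ref{lem:vol} applies to these
projections, with $d$ points and $\kappa=\mu$, and with $n$ points and
$\kappa=\nu$. Hence
\[
 \limsup_{n\to\infty}\frac1n\log\E[N_n\one_{X\in\cK}]
 \le-\Psi(m)+\frac k\alpha b+\frac1\alpha h(\mu)+h(\nu).
\]
Let $b$ decrease to $\int\log\lambda\,\mu_\star(\de\lambda)$ and compare with
\eqref{eq:Phi}.\qed

\subsection{Eliminating the moments: Proof of Corollary~\ref{cor:printed}}

Let $(\mu,\nu,m)\in\cuW(\cuA,\cuB)$, so that $\mu\in\overline\cuA$ and
$\nu\in\overline\cuB$. Along the approximating pairs, $\|\nabla\ell\|^2$ is
uniformly integrable. So is $\|\nabla\ell\|\,\|v\|$, by Cauchy--Schwarz and
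\eqref{eq:G}. Thus $Q_{\ell\ell}$ and $Q_\ell$ are the moments of $\nu$. By Fatou's
lemma $Q\succeq\E_\nu[vv^\sT]$, so replacing $Q$ by $\E_\nu[vv^\sT]$ does not
increase $\Phi$. In case (a) the other three matrices are the moments of $\mu$, and
\eqref{eq:same} concludes the proof.

In case (b), $R-\E_\mu[\bar t\,\bar t^\sT]$ is positive semidefinite and its $00$
block vanishes by \eqref{eq:V}. It therefore equals $\Diag(\Delta,0)$ with
$\Delta\succeq0$. Let $\zeta$ be independent of $(t,t_0)\sim\mu$, with law
$(1-\eps)\delta_0+\eps\,\mathcal N(0,\Delta/\eps)$, and let $\mu_\eps$ be the law of
$(t+\zeta,t_0)$. Its second moment matrix is $R$, and $\mu_\eps\in\cuA'$ for small
$\eps$. Adding independent noise does not lower entropy, so
$h(\mu_\eps)\ge h(\mu)$. Finally, $R_\rho=\lambda(R_{11},R_{10})$ and
$R_{\rho\rho}=\lambda^2R_{11}$ are determined by $R$, and $\mu_\star$ does not
depend on $\mu$. Hence $(\mu_\eps,\nu)\in\cuV(\cuA',\overline\cuB)\cap\overline\cuG$
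and $\Phi_\gen(\mu_\eps,\nu)\le\Phi(\mu,\nu,m)$.\qed

\appendix
\section{Random matrix theory: Proof of Lemma~\ref{lem:rmt}}\label{app:rmt}

\noindent\textbf{Step 1: Contraction.}
On the ball $\|S\|\le1/(2K)$, the matrix $N(S)=(I+WS)^{-1}W$ has norm at most $2K$,
and $N(S)-N(S')=N(S)(S'-S)N(S')$. Thus $\Gamma_\nu$ is bounded by $2K$ and is
$4K^2$-Lipschitz. Since $D$ is real and symmetric,
$\|(D+\Gamma_\nu(S)-z)^{-1}\|\le(\Im z-2K)^{-1}$. For $\Im z\ge y_0$, with
$y_0\ge1$ large enough, the map
$S\mapsto\alpha^{-1}\E_\mu[(D+\Gamma_\nu(S)-z)^{-1}]$ is therefore a contraction of
this ball into itself. So \eqref{eq:fp} has a unique solution there.

\smallskip\noindent\textbf{Step 2: Leaving one sample out.}
Fix such a $z$. Put $\Xi_i=n^{-1/2}x_i\otimes I_k$ and $\mathcal D=\Diag(D_j)$, so
that $\cH=\sum_i\Xi_iW_i\Xi_i^\sT+\mathcal D$. Let $\tr M$ be the sum of the $d$
diagonal $k\times k$ blocks of $M$, and define
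\[
 U=(\cH-z)^{-1},\quad U_i=(\cH-\Xi_iW_i\Xi_i^\sT-z)^{-1},\quad
 S_n=\tfrac1n\E\tr U,\quad S_{n,i}=\Xi_i^\sT U_i\Xi_i .
\]
Both resolvents have norm at most $1/y_0$. If $y_0$ is large enough, then
$\|S_n\|\le1/(2K)$ for large $n$. The difference $U-U_i$ has rank at most $k$, so
$\|U-U_i\|_*\le2k$. By (F5), the entries of $\frac1n\tr U$ have variance $O(1/n)$.
Given $U_i$, the matrix $S_{n,i}$ has mean $\frac1n\tr U_i$. Its entries have the
form $x_i^\sT Mx_i/n$ with $\|M\|\le1$, hence variance $O(1/n)$. Together these
facts give, uniformly in $i$,
\begin{equation}\label{eq:var}
 \E\|S_{n,i}-S_n\|^2=O(1/n).
\end{equation}

The resolvent identity gives $U\Xi_i(I+W_iS_{n,i})=U_i\Xi_i$. Multiply on the right
by $N_i\Xi_i^\sT$, where $N_i=(I+W_iS_n)^{-1}W_i$ is deterministic, to get
\[
 U\Xi_iW_i\Xi_i^\sT=U_i\Xi_iN_i\Xi_i^\sT+U\Xi_iW_i(S_n-S_{n,i})N_i\Xi_i^\sT .
\]
We take expectations and measure errors in $\|\cdot\|_*$. The first term on the
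right gives $\frac1n(\E U_i)(I_d\otimes N_i)=\frac1n(\E U)(I_d\otimes N_i)+O(1/n)$.
The second has rank at most $k$, and gives $O(n^{-1/2})$ by \eqref{eq:var},
Cauchy--Schwarz and $\E\|\Xi_i\|^4=O(1)$. Summing over $i$ and using $U(\cH-z)=I$,
\[
 (\E U)\big(\mathcal D+I_d\otimes\Gamma_{\hat\nu}(S_n)-z\big)=I+O(\sqrt n).
\]
The second factor on the left is block diagonal and has a bounded inverse.
Multiplying by this inverse and applying $\frac1n\tr$ yields
\[
 S_n=\frac dn\,\E_{\hat\mu}\big[(D+\Gamma_{\hat\nu}(S_n)-z)^{-1}\big]+O(n^{-1/2}).
\]

\noindent\textbf{Step 3: The limit.}
The integrands in this equation are bounded, continuous, and uniformly Lipschitz in
the matrix argument. So every limit point of $S_n$ solves \eqref{eq:fp}, and
$S_n\to S$ by Step 1. The expected spectral distribution of $\cH$ has Stieltjes
transform $\frac n{dk}\Tr S_n\to\frac\alpha k\Tr S$.

On $\cK$, whose probability tends to one, the ordered eigenvalues of $\cH$ and
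$\mathcal D$ differ by at most $C$. The expected spectral distributions are thus
tight, and their limit points satisfy the tail bound of the lemma. All limit points
have the same Stieltjes transform for $\Im z\ge y_0$, so they coincide by
analyticity. Every pair $(\mu,\nu)$ is a limit of empirical measures, so this also
proves that $\mu_\star$ exists.\qed

\begin{remark}[Agreement with the definitions of \cite{AMS}]
In \cite{AMS}, $\mu_\MP$ is defined from the solution of \eqref{eq:fp} with $D=0$
and $\Im S\succ0$. For such $S$ we have $\Im N=-N(\Im S)N^*\preceq0$, whence
$\|\alpha S\|\le1/\Im z$. So it is our solution when $\Im z$ is large. If
$\rho''\equiv\lambda$, then \eqref{eq:fp} only shifts $z$, and
$\mu_\star=\mu_\MP\boxplus\delta_\lambda$. If $k=1$, it reads
$s_\star(z)=s_\rho(z-\Gamma_\nu(s_\star(z)/\alpha))$ in terms of Stieltjes
transforms. With $\mathcal R(u)=s^{-1}(u)+1/u$, this says
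$\mathcal R_\star(u)=\mathcal R_\rho(u)+\Gamma_\nu(u/\alpha)
=\mathcal R_\rho(u)+\mathcal R_\MP(u)$, which characterizes
$\mu_\MP\boxplus\mu_\rho$ \cite{BV}.
\end{remark}

\section{Necessity of the four corrections}\label{app:examples}

This appendix is not used in the proofs above. Throughout, $k_0=0$, $\alpha=4$ and
$\sfa_{G,n}=n^{-2}$. Unless stated otherwise, $w=0$, the sets $\cuA,\cuB$ contain
all measures, $\sfa_R,\sfa_L$ are small, and $\sfA_R$ is large. Let $\gamma$ be the
left side of \eqref{eq:main}, and $\mathbf e\in\R^n$ the all-ones vector. We use
three observations.
\begin{itemize}
\item[(i)] At a critical point, the differential of $\Theta\mapsto G(\Theta,X\Theta)$
is $\dot\Theta\mapsto(H\dot\Theta)^\sT\Theta$. Thus
$\sigma_{\min}(JG)\ge\sigma_{\min}(H)\sigma_{\min}(\Theta)/(1+\|X\|)$; compare
\cite[Appendix C.2]{AMS}. On $\cK$, the last condition in \eqref{eq:good}
therefore follows from the first if $H\succeq(c/n)I$.
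\item[(ii)] The extreme eigenvalues of $X^\sT X/n$ tend to $1/4$ and $9/4$. The
least squares fit $\theta$ of $\mathbf e$ has $\|\theta\|^2\to1/3$ and
$\|X\theta-\mathbf e\|^2/n\to3/4$. These standard limits hold in probability.
\item[(iii)] Fix $\eta>0$. With probability at least $e^{-Cd}$, all entries of a
uniformly random orthonormal pair in $\R^d$ have modulus in
$[1-\eta,1+\eta]/\sqrt d$. To see this, apply Gram--Schmidt to two Gaussian vectors
that are entrywise close to two fixed, nearly orthogonal sign vectors.
\end{itemize}

\begin{example}[Closures]\label{ex:closure}
Take $k=1$, $\rho=0$ and $\ell=(v-1)^2/2$. Let $\cuA$ be the set of finitely
supported measures. Every $\Theta$ has $\hat\mu\in\cuA$, so the openness assumption
of \cite{AMS} holds. By (i) and (ii), $Z_n=1$ with high probability, so
$\gamma\ge0$. But $\Phi_\gen(\mu,\nu)=+\infty$ for all $\mu\in\cuA$.
\end{example}

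\begin{example}[Moments]\label{ex:moments}
Take $k=1$ and $\ell=(v-99)^2/2$. Let $\rho$ be smooth, zero on $[-1,1]$, and equal
to $-3s^2/2$ for $|s|\ge2$. Let $\sfa_R=3$ and $\sfA_Z=30$. Any $\mu$ with
$\E_\mu t^2\ge9$ charges $\{|t|>2\}$, so $\mu_\rho$ has an atom at $-3$. Since
$\mu_\MP$ is supported in $[1/4,9/4]$, Weyl's inequality shows that $\mu_\star$
charges $(-\infty,0)$. Thus $\cuV(\cuA,\cuB)\cap\overline\cuG$ is empty, and the
printed bound is $-\infty$ even with closures.

We show that $\gamma>-\infty$. Write $X=[x,X']$ and $\theta=(\theta_1,\theta')$.
Where $\sqrt d\,\theta_1>2$ and $\sqrt d\,\|\theta'\|_\infty<1$, the risk equals
the quadratic $\frac1{2n}\|X\theta-99\mathbf e\|^2-\frac32\theta_1^2$. If
$x=20\mathbf e$, then by (ii) its minimum over $\theta'$ is
$(\frac38+o(1))(20\theta_1-99)^2-\frac32\theta_1^2$. So with high probability the
quadratic is uniformly strongly convex, and its minimizer has $\theta_1\to5$,
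$\|\theta'\|^2\to1/3$ and $\hat Q_{\ell\ell}\to3/4$.

These conclusions persist up to $O(\eta)$ on the event
$\|x-20\mathbf e\|_\infty\le\eta$, which has probability at least $e^{-Cn}$. They
are invariant under right rotations of $X'$, which rotate $\theta'$. By (iii), we
also have $\sqrt d\,\|\theta'\|_\infty<1$ with conditional probability at least
$e^{-Cn}$. The minimizer is then counted by $Z_n$, by (i).
\end{example}

\begin{example}[Free convolution]\label{ex:free}
Take $k=2$, $n=4d$, $w_i=(-1)^i$ and $\ell=4v_1^2-wv_1/2-6v_2$. Let $\rho$ be
smooth, equal to $-s^2/2$ on $[-1,1]$ and to $s^2/2$ for $|s|\ge2$. Let $\cuA$
consist of the measures carried by $\{|t_1|<1,\ 2<|t_2|<4\}$. Where
$\hat\mu\in\cuA$, the risk equals a quadratic whose Hessian has diagonal blocks
$M=8X^\sT X/n-I$ and $I$. By (ii), $M\succeq(1-o(1))I$. The minimizer of the
quadratic has columns
\[
 \theta_1=M^{-1}X^\sT w/(2n),\qquad\theta_2=6X^\sT\mathbf e/n .
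\]
With high probability $c\le\|\theta_1\|\le1/4+o(1)$ and $\|\theta_2\|=3+o(1)$. Also
$\langle\theta_1,\theta_2\rangle\to0$, because $w\perp\mathbf e$ and the law of $X$
is invariant under left rotations. For the same reason,
$\Pi_X^\perp L=-\Pi_X^\perp[w/2,6\mathbf e]$ has least singular value at least
$c\sqrt n$. By invariance under right rotations, (iii) and (i), we get
$\gamma>-\infty$.

On the other hand, for $\mu\in\overline\cuA$ we have
$\mu_\rho=\frac12(\delta_{-1}+\delta_1)$, while $\mu_\MP$ has bounded support and
an atom of mass $1/2$ at zero. Let $a,b$ be free with laws $\mu_\MP,\mu_\rho$. The
spectral projections $\one_{a=0}$ and $\one_{b=-1}$ are free with trace $1/2$, so
their product has norm one \cite{NS}. There are thus unit vectors arbitrarily close
to both ranges, and $-1$ belongs to the spectrum of $a+b$. So
$\mu_\MP\boxplus\mu_\rho$ charges $(-\infty,0)$. With this measure in place of
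$\mu_\star$, the right side of \eqref{eq:main} would be $-\infty$.
\end{example}

\begin{example}[Growth of the regularizer]\label{ex:growth}
Take $k=1$ and $n=4(d-1)$. Let $\ell$ be smooth and compactly supported, with
$\ell(v)=\mathrm{sign}(v)\log|v|$ for $1/2\le|v|\le2$. Let $X_*$ have $2(d-1)$ rows
equal to the basis vector $e_1$, and the rows $-e_1\pm e_j$ for $2\le j\le d$. Then
$\|X_*\|=\sqrt n$. Write $\theta=s(1,u)$ with $u\in\R^{d-1}$. For $d\ge100$,
$|s-1|\le d^{-1/2}$, $\|u\|\le1/d$ and $X$ near $X_*$, the loss term does not depend
on $s$. At $X_*$ it equals $-\frac1n\sum_j\log(1-u_j^2)$. By the implicit function
theorem, it has a local minimum in $\|u\|<1/d$, with Hessian at least $I/n$, on an
event inside $\cK$ of some probability $q_d>0$.

Choose $N_d\ge e^{n^2}/q_d$. Let $\chi$ be smooth, equal to one on $[-1,1]$ and
supported in $[-2,2]$, and set
\[
 \rho(y)=-\sum_{d\in\{100,\,100^2,\dots\}}\chi(y-\sqrt d)\,N_d^{-2}\cos(N_dy).
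\]
For these $d$, the regularization term in the region above is
$-\cos(N_d\sqrt d\,s)/(dN_d^2)$. It has at least $N_d/4$ minima in $s$, each with
second derivative one. By (i), each gives a point counted by $Z_n$. So
$\gamma=+\infty$. Yet $\rho$ is smooth and $\rho''$ is bounded. The measures
$\mu_\star$ then have uniformly bounded support, and by \eqref{eq:G} the entropies
are bounded above and $\Psi$ is bounded below. Hence neither the printed bound nor
the right side of \eqref{eq:main} is $+\infty$.
\end{example}

\begin{thebibliography}{MBB26}

\bibitem[AAL23]{AAL} D.~Armentano, J.-M. Aza\"is and J.~R. Le\'on,
\emph{On a general Kac--Rice formula for the measure of a level set},
arXiv:2304.07424.

\bibitem[AGZ10]{AGZ} G.~Anderson, A.~Guionnet and O.~Zeitouni,
\emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem[AMS25]{AMS} K.~Asgari, A.~Montanari and B.~Saeed,
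\emph{Local minima of the empirical risk in high dimension: General theorems and
convex examples}, arXiv:2502.01953.

\bibitem[AW09]{AW} J.-M. Aza\"is and M.~Wschebor,
\emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.

\bibitem[BBM21]{BBM} G.~Ben Arous, P.~Bourgade and B.~McKenna,
\emph{Exponential growth of random determinants beyond invariance},
arXiv:2105.05000.

\bibitem[BLM13]{BLM} S.~Boucheron, G.~Lugosi and P.~Massart,
\emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem[BV93]{BV} H.~Bercovici and D.~Voiculescu,
\emph{Free convolution of measures with unbounded support},
Indiana Univ. Math. J. 42 (1993).

\bibitem[DZ98]{DZ} A.~Dembo and O.~Zeitouni,
\emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem[GP74]{GP} V.~Guillemin and A.~Pollack,
\emph{Differential Topology}, Prentice-Hall, 1974.

\bibitem[GZ00]{GZ} A.~Guionnet and O.~Zeitouni,
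\emph{Concentration of the spectral measure for large matrices},
Electron. Commun. Probab. 5 (2000).

\bibitem[KR18]{KR} S.~S. Kim and K.~Ramanan,
\emph{A conditional limit theorem for high-dimensional $\ell^p$-spheres},
J. Appl. Probab. 55 (2018).

\bibitem[MBB20]{MBB20} A.~Maillard, G.~Ben Arous and G.~Biroli,
\emph{Landscape complexity for the empirical risk of generalized linear models},
arXiv:1912.02143.

\bibitem[MBB26]{MBB26} A.~Maillard, T.~Bonnaire and G.~Biroli,
\emph{Topological exploration of high-dimensional empirical risk landscapes:
general approach, and applications to phase retrieval}, arXiv:2602.17779.

\bibitem[MP67]{MP} V.~A. Marchenko and L.~A. Pastur,
\emph{Distribution of eigenvalues for some sets of random matrices},
Math. USSR-Sb. 1 (1967).

\bibitem[MS26a]{MS26a} A.~Montanari and B.~Saeed,
\emph{Topological trivialization in non-convex empirical risk minimization},
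arXiv:2602.14969.

\bibitem[MS26b]{MS26b} A.~Montanari and B.~Saeed,
\emph{Variational formulas for the spectrum of block Wishart matrices},
arXiv:2606.27774.

\bibitem[NS06]{NS} A.~Nica and R.~Speicher,
\emph{Lectures on the Combinatorics of Free Probability},
Cambridge University Press, 2006.

\bibitem[SB95]{SB} J.~W. Silverstein and Z.~D. Bai,
\emph{On the empirical distribution of eigenvalues of a class of large dimensional
random matrices}, J. Multivariate Anal. 54 (1995).

\bibitem[WWW10]{WWW} R.~Wang, X.~Wang and L.~Wu,
\emph{Sanov's theorem in the Wasserstein distance: a necessary and sufficient
condition}, Statist. Probab. Lett. 80 (2010).

\end{thebibliography}
\end{document}
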